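# On faithful reformulations of switching, complementarity, and vanishing constraints

Claude

*Autonomous unpublished manuscript*

**With a switching model of either-or-constraints that has no artificial minimizers**

**Abstract** Rewriting one type of disjunctive constraint in terms of another tends to destroy constraint qualifications or to create artificial local minimizers. We determine when this is unavoidable. A reformulation with continuously differentiable data and finitely many auxiliary variables and constraints is called faithful if, in every program, it creates no artificial local minimizers and passes on the no nonzero abnormal multiplier constraint qualification. We prove that no one of the three types of switching, complementarity, and vanishing constraints has a faithful reformulation by means of the other two, even if either-or-constraints, equations, and inequalities are admitted as well. In contrast, an either-or-constraint has a faithful reformulation by one sign condition and one constraint of any of the three types, but none by equations and inequalities alone. Our switching model of it needs two auxiliary variables and also preserves the linear independence constraint qualification, Mordukhovich-stationarity, and strong stationarity. No switching model of it with affine data is faithful.

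**Keywords** Complementarity constraints · Constraint qualifications · Either-or-constraints · Reformulations · Switching constraints · Vanishing constraints

**Mathematics Subject Classification** 90C30 · 90C33 · 49J53

## 1 Introduction

Consider the optimization problem

$$
\begin{aligned}
f(x)&\to\min\\
g(x)\le 0,\quad h(x)&=0\\
(G_k(x),H_k(x))&\in D\qquad k=1,\dots,l
\end{aligned}\tag{MP}
$$

with continuously differentiable data, where $D\subset\mathbb R^2$ is one of the cones

$$
\begin{aligned}
\mathcal S&:=\{(a,b)\mid ab=0\}, & \mathcal C&:=\{(a,b)\mid a,b\ge0,\ ab=0\},\\
\mathcal V&:=\{(a,b)\mid b\ge0,\ ab\le0\}, & \mathcal O&:=\{(a,b)\mid a\le0\ \vee\ b\le0\}.
\end{aligned}
$$

These choices give the mathematical programs with *switching* constraints (MPSC) [10], *complementarity* constraints (MPCC) [8], *vanishing* constraints (MPVC) [1], and *either-or-constraints* (MPEOC) [10, Section 7]. Each class has its own stationarity notions and constraint qualifications.

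When Mehlitz [10] introduced MPSCs, he observed that squaring $G_k$ and $H_k$ turns them into MPCCs or MPVCs whose tailored constraint qualifications are likely to fail. He suspected that more refined transformations might have similar defects. He also turned MPEOCs into MPSCs and found that this creates artificial local minimizers [10, Example 7.1].

We ask which of these defects are unavoidable. We admit every reformulation with continuously differentiable data and finitely many auxiliary variables and constraints. It is called *faithful* if, in every program to which it is applied, it creates no artificial local minimizers and passes on the *no nonzero abnormal multiplier constraint qualification* (NNAMCQ). The second requirement is equivalent to asking that the new constraints satisfy NNAMCQ and create no artificial Mordukhovich-stationary (M-stationary) points. Theorem 7.4 gives the complete answer for the four types:

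- No one of $\mathcal S$, $\mathcal C$, $\mathcal V$ has a faithful reformulation by equations, inequalities, and constraints of the remaining three types.
- The cone $\mathcal O$ has a faithful reformulation as soon as one of the types $\mathcal S$, $\mathcal C$, $\mathcal V$ is admitted, but none by equations and inequalities alone.

The first statement turns the suspicion in [10] into a theorem. The second one removes the artificial minimizers from the switching model of MPEOCs without increasing the number of variables.

Several particular reformulations have been analyzed before. A slack formulation of MPVCs as MPCCs appears in [1]. The switching model of MPEOCs is used numerically in [6], and [9] reports that this model and a complementarity model both have artificial minimizers and stationary points. Artificial minimizers also occur for cardinality constraints [3]. Positive results for abs-normal problems and their MPCC counterparts are given in [5]. Benko and Mehlitz [2] compare a general program with a given formulation that has auxiliary variables. Closest in spirit is the work of Levin, Kileel, and Boumal [7]. They characterize the parametrizations by smooth manifolds that preserve local minimizers or stationary points, and they show that stationary points cannot be preserved where the tangent cone is not a subspace.

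Here the new feasible set may have disjunctive singularities of its own, so this tangent cone obstruction is not available. We are not aware of earlier nonexistence results in this setting. Our proof linearizes the reformulation at a generic point above a biactive point. There it yields a linear disjunctive system with an isolated solution, and the solution sets of such systems distinguish the constraint types.

Section 2 examines three attempts to rewrite a switching constraint. Section 3 collects tools from variational analysis, and Section 4 defines and characterizes faithfulness. The nonexistence results are proved in Section 5 and applied to individual MPSCs and to cardinality constraints in Section 6. Section 7 treats either-or-constraints and completes the classification. Section 8 contains final remarks.

## 2 A motivating example

Let us try to express $(a,b)\in\mathcal S$ within the class of MPCCs. We would like to have NNAMCQ, no artificial M-stationary points, and no artificial local minimizers. These notions are recalled in Section 3.

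First, we may treat $ab=0$ as an ordinary equation. This creates neither local minimizers nor M-stationary points. However, the gradient vanishes at the origin, so NNAMCQ fails.

Second, we may select the branch by a binary variable:

$$(z,1-z)\in\mathcal C,\qquad za+(1-z)b=0.$$

The multiplier $\rho$ of the equation determines the other multipliers, and it contributes the vector $\rho(z,1-z)$, which is a limiting normal to $\mathcal S$ at $(a,b)$. Hence NNAMCQ holds and no M-stationary points are created. However, $(a,b,z)=(0,0,1)$ is an artificial local minimizer for the objective $(a-1)^2+b^2$.

Third, we may use that $ab=0$ is equivalent to $|a+b|=|a-b|$:

$$(z-a-b,\;z+a+b)\in\mathcal C,\qquad (z-a+b,\;z+a-b)\in\mathcal C. \tag{1}$$

Here $z=|a+b|$ depends continuously on $(a,b)$, so no local minimizers are created. An abnormal multiplier $(\mu_1,\nu_1,\mu_2,\nu_2)$ must satisfy $\mu_1=\nu_1=-\mu_2=-\nu_2$. No limiting normal to $\mathcal C$ has two positive entries, so NNAMCQ holds. However, the multiplier $(0,2,-1,-1)$ makes the origin M-stationary for the objective $-2(a+b)$, which it is not in the switching model.

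Thus any two of the three properties can be achieved. We will see that all three cannot.

## 3 Preliminaries

We write $\mathbb R_+$ and $\mathbb R_-$ for the nonnegative and nonpositive reals, $|\cdot|$ for the Euclidean norm, and $\mathcal N_K(v)$ for the limiting normal cone to a closed set $K$ at $v\in K$, see [11]. The normal cone to a product is the product of the normal cones. If $K$ is a closed cone, then

$$\eta\in\mathcal N_K(v)\quad\Longrightarrow\quad \eta\in\mathcal N_K(0),\quad \eta\cdot v=0. \tag{2}$$

For our four cones, one has

$$
\begin{aligned}
\mathcal N_{\mathcal S}(0)&=\mathcal S, & \mathcal N_{\mathcal C}(0)&=\mathcal S\cup\mathbb R_-^2,\\
\mathcal N_{\mathcal V}(0)&=(\{0\}\times\mathbb R)\cup(\mathbb R_+\times\{0\}), & \mathcal N_{\mathcal O}(0)&=\mathcal C.
\end{aligned}\tag{3}
$$

Let $\bar y$ solve the system $\Phi(y)\in K$, where $\Phi$ is continuously differentiable and $K$ is closed. NNAMCQ holds at $\bar y$ if

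$$\eta\in\mathcal N_K(\Phi(\bar y)),\quad \nabla\Phi(\bar y)^\top\eta=0\quad\Longrightarrow\quad\eta=0.$$

The point $\bar y$ is M-stationary for an objective $f$ if $\nabla f(\bar y)+\nabla\Phi(\bar y)^\top\eta=0$ for some $\eta\in\mathcal N_K(\Phi(\bar y))$. Under NNAMCQ, local minimizers are M-stationary [11, Theorems 6.12 and 6.14]. Moreover, NNAMCQ yields $\kappa>0$ such that

$$\operatorname{dist}(y,\Phi^{-1}(K))\le\kappa\operatorname{dist}(\Phi(y),K) \tag{4}$$

for all $y$ near $\bar y$ [11, Example 9.44]. The first of these facts has the following Fritz John form.

**Lemma 3.1** *If $\bar v$ locally minimizes $\gamma\cdot v$ subject to $v\in K$ and $Av=c$, then there is $(\lambda_0,\lambda)\ne0$ with $\lambda_0\ge0$ and $A^\top\lambda-\lambda_0\gamma\in\mathcal N_K(\bar v)$.*

A switching constraint is *biactive* if both of its factors vanish. MPSC-LICQ requires the gradients of all active inequalities, equations, and vanishing factors to be linearly independent. M-stationarity for an MPSC allows one nonzero multiplier for each biactive constraint, while *strong* stationarity (S-stationarity) allows none [10, Section 4].

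Let $\mathfrak F\subset\{\mathcal S,\mathcal C,\mathcal V,\mathcal O\}$. An *$\mathfrak F$-product* is a finite Cartesian product whose factors are $\{0\}$, $\mathbb R_-$, $\mathbb R$, or members of $\mathfrak F$.

**Remark 3.1** Near a nonzero point, each of the four cones coincides with an axis, a coordinate half-plane, or the plane, and the nonzero coordinates of the point are unconstrained. A system $\Phi(y)\in K$ with an $\mathfrak F$-product $K$ can therefore be *reduced* at a solution $\bar y$: we delete the components of $\Phi$ that do not vanish at $\bar y$ and change signs where necessary. The reduced system again involves an $\mathfrak F$-product and satisfies $\Phi(\bar y)=0$. It has the same solutions near $\bar y$ and, up to signs and zero entries, the same multipliers at $\bar y$.

## 4 Faithful surrogates

**Definition 4.1** Let $D\subset\mathbb R^n$ be nonempty and closed. An *$\mathfrak F$-surrogate* of $D$ is a system $\Phi(w,z)\in K$ whose solution set $Z$ satisfies

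$$D=\{w\mid\exists z\colon (w,z)\in Z\}.$$

Here $\Phi\colon\mathbb R^n\times\mathbb R^q\to\mathbb R^m$ is continuously differentiable, $q\ge0$, and $K$ is an $\mathfrak F$-product.

A surrogate turns each program

$$f(x)\to\min,\qquad F(x)\in D,\qquad \tilde F(x)\in \tilde D \tag{P}$$

with continuously differentiable $f,F,\tilde F$ and closed $\tilde D$ into the program

$$f(x)\to\min_{x,z},\qquad \Phi(F(x),z)\in K,\qquad \tilde F(x)\in \tilde D. \tag{Q}$$

Since $\tilde D$ is arbitrary, several constraints can be replaced one after another. The global minimizers of (P) and (Q) correspond to each other, and every feasible point of (Q) above a local minimizer of (P) is a local minimizer.

**Definition 4.2** The surrogate is called

1. *exact* if, for every program (P), each local minimizer $(x,z)$ of (Q) gives a local minimizer $x$ of (P),
2. *regular* if, for every program (P) and every feasible point $(x,z)$ of (Q), NNAMCQ for (P) at $x$ implies NNAMCQ for (Q) at $(x,z)$, and
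3. *faithful* if it is exact and regular.

The next lemma is the analogue of [7, Theorem 2.3], see also [2].

**Lemma 4.1** *A surrogate is exact if and only if every $(\bar w,\bar z)\in Z$ has the following lifting property:*

$$\text{if } w_s\in D \text{ and } w_s\to\bar w,\text{ then } (w_s,z_s)\in Z \text{ for some } z_s\to\bar z. \tag{L}$$

*Proof* Under (L), a sequence of better feasible points of (P) converging to $x$ lifts to such a sequence for (Q) converging to $(x,z)$.

If (L) fails, then $(\bar w,\bar z)$ has a compact neighborhood in $Z$ whose projection $W$ is not a neighborhood of $\bar w$ in $D$. Since $W$ is closed, there is a smooth function $f$ that vanishes on $W$ and is negative elsewhere. Then $(\bar w,\bar z)$ locally minimizes $f(w)$ on $Z$, while $\bar w$ does not do so on $D$. □

**Lemma 4.2** *The following statements about a surrogate are equivalent.*

1. *It is regular.*
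2. *NNAMCQ holds at every point of $Z$, and, for every program (P), each M-stationary point $(x,z)$ of (Q) gives an M-stationary point $x$ of (P).*
3. *At every $(w,z)\in Z$, we have*

$$
\left.\begin{aligned}&0\ne\eta\in\mathcal N_K(\Phi(w,z)),\\ &\nabla_z\Phi(w,z)^\top\eta=0\end{aligned}\right\}\quad\Longrightarrow\quad 0\ne\nabla_w\Phi(w,z)^\top\eta\in\mathcal N_D(w). \tag{R}
$$

*Proof* Assume (R). Let $(\eta,\tilde\eta)$ be an abnormal multiplier or an M-stationarity multiplier of (Q). Then $\nabla_z\Phi^\top\eta=0$, and $(\nabla_w\Phi^\top\eta,\tilde\eta)$ is a multiplier of the same kind for (P). It is nonzero whenever $(\eta,\tilde\eta)$ is. This gives the first two statements.

Now suppose that (R) fails at $(\bar w,\bar z)$ for some $\eta$. Put $\xi:=\nabla_w\Phi(\bar w,\bar z)^\top\eta$ and let $F$ be the identity.

If $\xi=0$, then NNAMCQ fails at $(\bar w,\bar z)$, although it holds for the constraint $w\in D$. Both statements fail.

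Otherwise, $\xi\notin\mathcal N_D(\bar w)$. For the objective $-\xi\cdot w$, the point $(\bar w,\bar z)$ is M-stationary and $\bar w$ is not, so the second statement fails. Furthermore, the system $w\in D$, $\xi\cdot(\bar w-w)\le0$ satisfies NNAMCQ at $\bar w$, whereas its counterpart in (Q) has the abnormal multiplier $(\eta,1)$. So the first statement fails as well. □

These proofs show that a lack of faithfulness is always visible in a program with the constraint $w\in D$ and at most one further linear inequality.

## 5 Constraints without faithful surrogates

### 5.1 Linear systems with an isolated solution

Let $K\subset\mathbb R^m$ be an $\mathfrak F$-product, let $A\in\mathbb R^{p\times m}$, and put $S(c):=\{v\in K\mid Av=c\}$. We study the assumptions

$$S(0)=\{0\}, \tag{A1}$$

$$A^\top\lambda\in\mathcal N_K(0)\quad\Longrightarrow\quad\lambda=0. \tag{A2}$$

The second one is NNAMCQ at the origin. For square linear complementarity problems, it implies unique solvability by a theorem of Dontchev and Rockafellar [4]. In our application the number of equations is unknown and other factors are present, so we argue directly.

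**Lemma 5.1** *Assume (A1) and (A2) for $K=K'\times\mathcal C$, and write $A=(A',\mathbf a,\mathbf b)$ accordingly. Then*

$$A'v'+\sigma\mathbf a+\tau\mathbf b=0,\quad v'\in K',\quad \sigma\tau\le0\quad\Longrightarrow\quad (v',\sigma,\tau)=0.$$

*In particular, (A1) and (A2) remain valid if the factor $\mathcal C$ is replaced by either coordinate axis.*

*Proof* If $(\sigma,\tau)\in\mathcal C$, the claim is (A1). Otherwise, by symmetry and scaling, we may assume $\tau=-1$ and $\sigma\ge0$. Then the closed set

$$W:=\{(v',\sigma)\in K'\times\mathbb R_+\mid A'v'+\sigma\mathbf a=\mathbf b\}$$

is nonempty. It is bounded, since normalizing an unbounded sequence would produce a nonzero element $(v',\sigma,0)$ of $S(0)$.

Let $(\bar v',\bar\sigma)$ maximize $\sigma$ on $W$. It remains a maximizer when the condition $\sigma\ge0$ is dropped. Lemma 3.1 gives $(\lambda_0,\lambda)\ne0$ with

$$A'^\top\lambda\in\mathcal N_{K'}(\bar v'),\qquad \mathbf a\cdot\lambda=-\lambda_0\le0.$$

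By (2), we have $\lambda\cdot A'\bar v'=0$, and hence $\mathbf b\cdot\lambda=\bar\sigma\,\mathbf a\cdot\lambda\le0$. Thus $A^\top\lambda\in\mathcal N_{K'}(0)\times\mathbb R_-^2\subset\mathcal N_K(0)$. Now (A2) gives $\lambda=0$ and then $\lambda_0=0$, a contradiction.

The final claim follows because $\sigma\tau=0$ on the axes, and their normal spaces lie in $\mathcal N_{\mathcal C}(0)$. □

**Lemma 5.2** *Assume (A1) and (A2), and let $c\in\mathbb R^p$.*

1. *The set $S(c)$ is nonempty, and $K$ has no factor $\mathbb R_-$ or $\mathcal O$.*
2. *If $K$ has no factor $\mathcal S$ or $\mathcal V$, then $S(c)$ is a singleton.*
3. *If $K$ has no factor $\mathcal V$, then $S(c)$ is finite.*
4. *If $K$ has no factor $\mathcal S$, then $S(c)$ is connected.*

*Proof* 1. The set $AK$ is a finite union of polyhedral cones and hence closed. So $|Av-c|^2$ attains its minimum on $K$ at some $\bar v$. Then $A^\top(c-A\bar v)\in\mathcal N_K(\bar v)\subset\mathcal N_K(0)$, and (A2) gives $A\bar v=c$.

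Suppose that $K$ has a factor $\mathbb R_-$ or $\mathcal O$. Let $e$ have the entries $1$ in this factor and $0$ elsewhere. Then $e\notin K$ and $K-e\subset K$. For $v\in S(Ae)$, the vector $v-e$ is a nonzero element of $S(0)$, contrary to (A1).

2\. The factors of $K$ are now $\{0\}$, $\mathbb R$, and $\mathcal C$. Let $A_0$ consist of the columns of $A$ that belong to the factors $\mathbb R$. Let $\mathbf a_i,\mathbf b_i$, $i=1,\dots,N$, be the columns that belong to the factors $\mathcal C$. For $\theta\in[0,1]^N$, put

$$M(\theta):=\bigl(A_0,\ \theta_1\mathbf a_1-(1-\theta_1)\mathbf b_1,\ \dots,\ \theta_N\mathbf a_N-(1-\theta_N)\mathbf b_N\bigr).$$

By Lemma 5.1, we can replace the factors $\mathcal C$ by axes one after another. At a vertex $\theta$ of the cube, the resulting conditions (A1) and (A2) say that $M(\theta)$ and $M(\theta)^\top$ are injective. Hence these matrices are square and invertible.

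If we replace all but one of the factors $\mathcal C$ and apply Lemma 5.1 to the remaining one, we see that $M(\theta)$ is injective along every edge of the cube. So $\det M$ has the same sign at all vertices. As in the classical theory of P-matrices, cf. [12], it has no zero in the cube because it is affine in each $\theta_i$.

The difference of two points of $\mathcal C$ is a multiple of $(\vartheta,\vartheta-1)$ for some $\vartheta\in[0,1]$. Two distinct points of $S(c)$ would therefore give a nonzero vector in the kernel of some $M(\theta)$, which is impossible.

3\. Replacing each factor $\mathcal S$ by an axis preserves (A1) and (A2). The finitely many products obtained in this way cover $K$, and part 2 applies to each of them.

4\. By part 1, we have $K=K'\times\mathcal V^N$, where $K'$ is a $\{\mathcal C\}$-product. Denote the coordinates of the $j$th factor $\mathcal V$ by $(a_j,b_j)$. Replacing all these factors by $\mathbb R\times\{0\}$ preserves (A1) and (A2). By part 2, exactly one point of $S(c)$ satisfies $b_1=\dots=b_N=0$. It suffices to show that every connected component $\Sigma$ of $S(c)$ contains this point.

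By (A1), $S(c)$ is bounded. Since it is a finite union of polyhedra, $\Sigma$ is compact and open in $S(c)$. Choose a point of $\Sigma$ for which $J:=\{j\mid b_j>0\}$ is minimal with respect to inclusion, and suppose that there is an index $i\in J$. On the compact set

$$\Sigma':=\{v\in\Sigma\mid b_j=0\text{ for all }j\notin J\},$$

minimality gives $b_j>0$, and hence $a_j\le0$, for all $j\in J$.

Let $\bar v$ minimize $a_i$ on $\Sigma'$. Obtain $\tilde K$ from $K$ by replacing the $j$th factor $\mathcal V$ by $\mathbb R_-\times\mathbb R$ for $j\in J$ and by $\mathbb R\times\{0\}$ otherwise. Then $\bar v$ locally minimizes $a_i$ subject to $v\in\tilde K$ and $Av=c$. Lemma 3.1 gives $(\lambda_0,\lambda)\neq0$ with $\lambda_0\ge0$ and

$$A^\top\lambda=\lambda_0\gamma+\eta,\qquad\eta\in\mathcal N_{\tilde K}(\bar v),$$

where $\gamma$ is the unit vector of the coordinate $a_i$. The $j$th block of the right-hand side lies in $\mathbb R_+\times\{0\}$ for $j\in J$ and in $\{0\}\times\mathbb R$ otherwise. By (2) and (3), $A^\top\lambda\in\mathcal N_K(0)$, so $\lambda=0$. The $a_i$-entry of $\eta$ is nonnegative, which forces $\lambda_0=0$. This contradiction shows $J=\emptyset$. □

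### 5.2 Linearization at generic points

Let $D\subset\mathbb R^n$ be a closed cone with a regular $\mathfrak F$-surrogate, and put $Y:=\{z\mid(0,z)\in Z\}$. For $\bar z\in Y$, we reduce the system at $\bar y:=(0,\bar z)$ as in Remark 3.1, keeping the names $\Phi$ and $K$. We write $P(w,z):=w$ and set

$$B:=\nabla\Phi(\bar y),\qquad \mathcal L(\bar z):=\{Pd\mid Bd\in K\}.$$

If $Bd\in K$, then (4) provides points $\bar y+td+o(t)$ in $Z$ for $t\downarrow0$. Since $D$ is a closed cone, this shows

$$\mathcal L(\bar z)\subset D. \tag{5}$$

We call $\bar z\in Y$ *generic* if every component of $\Phi(0,\cdot)$ that vanishes at $\bar z$ vanishes on a neighborhood of $\bar z$ in $Y$. The generic points form an open subset of $Y$. They are also dense: in any nonempty relatively open subset of $Y$, a point with the fewest vanishing components is generic.

**Theorem 5.1** *Let a regular $\mathfrak F$-surrogate of the closed cone $D\subset\mathbb R^n$ be given, and let $\bar z\in Y$ be generic. Assume that $E\in\mathbb R^{p\times n}$ satisfies*

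$$D\cap\ker E=\{0\},\qquad\quad E^\top\rho\in\mathcal N_D(0)\ \Longrightarrow\ \rho=0. \tag{6}$$

1. *If $(w_s,z_s)\in Z$ converges to $(0,\bar z)$, with $w_s\ne0$ and $w_s/|w_s|\to e$, then $e\in\mathcal L(\bar z)$. In particular, $\mathcal L(\bar z)=D$ if the surrogate is faithful.*
2. *The sections $\{w\in\mathcal L(\bar z)\mid Ew=c\}$ are connected if $\mathcal S\notin\mathfrak F$, and they are finite if $\mathcal V\notin\mathfrak F$.*

*Proof* By the first condition in (6), the extended system $\Phi(y)\in K$, $EPy=0$ has the solution set $\{0\}\times Y$ near $\bar y$. It satisfies NNAMCQ at $\bar y$, that is,

$$\eta\in\mathcal N_K(0),\quad B^\top\eta+P^\top E^\top\rho=0\quad\Longrightarrow\quad(\eta,\rho)=0. \tag{7}$$

Indeed, if $\eta\ne0$, then (R) gives $0\ne-E^\top\rho\in\mathcal N_D(0)$, contrary to (6). So $\eta=0$, and (6) yields $\rho=0$. From (4), we obtain

$$\operatorname{dist}(y,\{0\}\times Y)\le\kappa\bigl(\operatorname{dist}(\Phi(y),K)+|EPy|\bigr) \tag{8}$$

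near $\bar y$. Since $\bar z$ is generic, both $\Phi$ and $P$ vanish on $\{0\}\times Y$ near $\bar y$.

1\. Put $y_s:=(w_s,z_s)$ and $t_s:=|w_s|$. By (8), there are $y_s'\in\{0\}\times Y$ with $|y_s-y_s'|=O(t_s)$. Along a subsequence, $(y_s-y_s')/t_s$ converges to some $d$, and $Pd=e$. Continuous differentiability gives

$$Bd=\lim_{s\to\infty}\frac{\Phi(y_s)-\Phi(y_s')}{t_s}=\lim_{s\to\infty}\frac{\Phi(y_s)}{t_s}\in K.$$

Hence $e\in\mathcal L(\bar z)$. If the surrogate is faithful, we apply (L) to $w_s:=e/s$ for an arbitrary unit vector $e\in D$. Together with (5), this gives $\mathcal L(\bar z)=D$.

2\. We first show

$$Bd\in K,\quad EPd=0\quad\Longrightarrow\quad Bd=0,\quad Pd=0. \tag{9}$$

For such $d$, estimate (8) provides points $\bar y+td+o(t)$ in $\{0\}\times Y$ for $t\downarrow0$. Both $\Phi$ and $P$ vanish at these points, and (9) follows by differentiation.

Let $U$ be the subspace of all pairs $(Bd,EPd)$, and let $A$ be a matrix of full row rank with kernel $U$. For this matrix and the $\mathfrak F$-product $K\times\{0\}^p$, condition (A1) follows from (9) and condition (A2) from (7). The set

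$$U\cap(K\times\{c\})=(0,c)+S(-A(0,c))$$

is therefore connected if $\mathcal S\notin\mathfrak F$ and finite if $\mathcal V\notin\mathfrak F$, by Lemma 5.2. By (9), the rule $(Bd,EPd)\mapsto Pd$ defines a linear map on $U$. It maps the above set onto the section in question. □

### 5.3 Nonexistence theorems

For switching constraints, the artificial minimizer of the binary model in Section 2 turns out to be typical.

**Theorem 5.2** *Consider a regular $\{\mathcal C,\mathcal V,\mathcal O\}$-surrogate of $\mathcal S$. For every $\bar z$ in an open and dense subset of $Y$, the point $(0,\bar z)$ is a local minimizer on $Z$ of at least one of the functions*

$$(a-1)^2+b^2,\qquad a^2+(b-1)^2.$$

*Consequently, $\mathcal S$ has no faithful $\{\mathcal C,\mathcal V,\mathcal O\}$-surrogate.*

*Proof* Let $\bar z$ be generic. The matrix $E:=(1,1)$ satisfies (6), and the section $a+b=1$ of $\mathcal S$ consists of $(1,0)$ and $(0,1)$. By (5) and Theorem 5.1, at least one of these vectors, say $e$, does not belong to $\mathcal L(\bar z)$.

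By the first part of that theorem, no point $(w,z)\in Z$ near $(0,\bar z)$ has $w=te$ with $t>0$. On the rest of $\mathcal S$, we have $|w-e|^2\ge1=|e|^2$. Thus $(0,\bar z)$ locally minimizes $|w-e|^2$ on $Z$. The origin is not a local minimizer of this function on $\mathcal S$. □

**Theorem 5.3** *The cone $\mathcal V$ has no faithful $\{\mathcal S,\mathcal C,\mathcal O\}$-surrogate.*

*Proof* By (3), the matrix $E:=(1,-1)$ satisfies (6). If there were such a surrogate, Theorem 5.1 would make all sections of $\mathcal V$ finite. But the section $a-b=-1$ is the segment from $(-1,0)$ to $(0,1)$. □

For complementarity constraints, regularity alone is impossible.

**Theorem 5.4** *The cone $\mathcal C$ has no regular $\{\mathcal S,\mathcal V,\mathcal O\}$-surrogate.*

*Proof* Suppose there is one, and reduce it at some $(0,\bar z)\in Z$. Obtain $K_0\subset K$ by replacing the factors $\mathcal S$ and $\mathcal V$ by $\mathbb R\times\{0\}$ and the factors $\mathcal O$ by $\mathbb R_-\times\mathbb R$. This is a convex polyhedral cone, and its polar lies in $\mathcal N_K(0)$ by (3).

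By (5), the convex cone $\{Pd\mid Bd\in K_0\}$ lies in $\mathcal C$ and hence in one half-axis, say $\mathbb R_+\times\{0\}$. For $\xi:=(-1,1)$, Farkas' lemma gives $P^\top\xi=B^\top\eta$ with $\eta$ in the polar of $K_0$. Then (R) yields $\xi\in\mathcal N_{\mathcal C}(0)$, contrary to (3). □

The following example shows that the dense subset in Theorem 5.2 cannot be replaced by all of $Y$.

**Example 5.1** Let $(\alpha_i,\beta_i)$, $i=1,\dots,4$, run through $\{-1,1\}^2$. With auxiliary variables $u,v\in\mathbb R^4$ and $\sigma,\tau\in\mathbb R$, consider

$$a-\alpha\cdot u=0,\qquad b-\beta\cdot v=0,\qquad(\sigma,\tau)\in\mathcal O,$$

$$(u_i,v_i)\in\mathcal C,\qquad-\sigma\le u_i-v_i\le\tau\qquad i=1,\dots,4.$$

If $\sigma\le0$, then $v=0$, and if $\tau\le0$, then $u=0$. The solution set is a cone that projects onto $\mathcal S$. Each of the four half-axes is the image of a ray, so (L) holds at the origin. The origin is therefore never an artificial local minimizer.

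To verify (R), let $\mu,\nu$ be the multipliers of the equations, so that $\nabla_w\Phi^\top\eta=(\mu,\nu)$. Let $\lambda_i^-,\lambda_i^+\ge0$ be those of the lower and upper bounds, and put $\delta_i:=\lambda_i^+-\lambda_i^-$. The condition $\nabla_z\Phi^\top\eta=0$ determines the remaining multipliers as

$$\Bigl(\sum_i\lambda_i^-,\sum_i\lambda_i^+\Bigr)\in\mathcal N_{\mathcal O}(\sigma,\tau),\qquad(\mu\alpha_i-\delta_i,\ \nu\beta_i+\delta_i)\in\mathcal N_{\mathcal C}(u_i,v_i).$$

Thus $\lambda^-=0$ or $\lambda^+=0$, and none of the pairs on the right has entries of opposite signs. If $\mu=\nu=0$, this forces $\delta=0$ and $\eta=0$. If $\mu\nu\ne0$ and $\delta\ge0$, then the index with $\mu\alpha_i<0<\nu\beta_i$ gives a contradiction, and the case $\delta\le0$ is symmetric. Hence $\mu\nu=0$.

Finally, let $a\ne0$. Then $u_j>0$ for some $j$, so $\tau>0$ and $\lambda^+=0$. Moreover, $\lambda_j^->0$ would require both $\sigma=0$ and $\sigma=-u_j$. Thus $\delta_j=0$, and $u_j>0$ gives $\mu=0$. In the same way, $b\ne0$ gives $\nu=0$. The surrogate is regular.

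## 6 Individual programs and cardinality constraints

One might hope to do better with a reformulation that is tailored to a given MPSC and treats all of its constraints at once. This fails as soon as there is a biactive point where MPSC-LICQ holds.

**Theorem 6.1** *Let $X\subset\mathbb R^n$ be the feasible set of an MPSC. Assume that MPSC-LICQ holds at a feasible point where some switching constraint is biactive. Then $X$ has no faithful $\{\mathcal C,\mathcal V,\mathcal O\}$-surrogate.*

*Proof* The constraint functions that vanish at this point are part of a local coordinate system. Moving slightly in these coordinates, we reach a feasible point with exactly one biactive constraint and no active inequality. Hence there is a $C^1$-diffeomorphism $\Psi$ from an open cube around the origin of $\mathbb R^2\times\mathbb R^j\times\mathbb R^k$ onto an open subset of $\mathbb R^n$ such that

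$$\Psi(w,u,v)\in X\quad\Longleftrightarrow\quad w\in\mathcal S,\ v=0.$$

After composing each coordinate with a positive multiple of $\tanh$, we may assume that $\Psi$ is defined on the whole space.

Suppose that $\Phi(x,z)\in K$ is a faithful surrogate of $X$. Then $\Phi(\Psi(w,0,v),z)\in K$ is a surrogate of $\mathcal S$ with the auxiliary variables $(v,z)$, and it inherits (L).

To check (R), take a solution $(w,0,z)$ and put $x:=\Psi(w,0,0)$. Let $0\neq\eta\in\mathcal N_K(\Phi(x,z))$ satisfy $\nabla_z\Phi^\top\eta=0$. Then $0\neq\nabla_x\Phi^\top\eta\in\mathcal N_X(x)$, and therefore

$$0\ne\nabla\Psi^\top\nabla_x\Phi^\top\eta\in\mathcal N_{\mathcal S}(w)\times\{0\}\times\mathbb R^k.$$

If the $v$-component of this vector vanishes, its $w$-component is a nonzero element of $\mathcal N_{\mathcal S}(w)$. So the surrogate of $\mathcal S$ is faithful, contrary to Theorem 5.2. □

Next, let $D_r:=\{w\in\mathbb R^n\mid\|w\|_0\le r\}$, where $\|w\|_0$ counts the nonzero entries of $w$.

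**Theorem 6.2** *For $1\le r\le n-1$, the cone $D_r$ has no faithful $\{\mathcal C,\mathcal V,\mathcal O\}$-surrogate. The cone $D_1$ has the faithful $\{\mathcal S\}$-surrogate*

$$(w_k,\ w_{k+1}+\dots+w_n)\in\mathcal S\qquad k=1,\dots,n-1. \tag{10}$$

*Proof* Every point of $D_r$ lies in an $r$-dimensional coordinate subspace contained in $D_r$. Thus every Fréchet normal, and hence every element of $\mathcal N_{D_r}(0)$, has at least $r$ zero entries. Any $E\in\mathbb R^{r\times n}$ whose $r\times r$ minors are all nonzero therefore satisfies (6). If $c$ is not spanned by $r-1$ columns of $E$, then the section $Ew=c$ of $D_r$ consists of $\binom nr\ge2$ points. Theorem 5.1 gives the first claim.

Backward induction on $k$ shows that (10) describes $D_1$, and (L) is trivial. A multiplier at $w$ is supported on $n-1$ linear forms that vanish at $w$, one from each pair in (10). Their common kernel is a subspace contained in $D_1$. Hence the forms are linearly independent, and the kernel is a coordinate axis through $w$. Every vector orthogonal to this axis lies in $\mathcal N_{D_1}(w)$, which gives (R). □

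In particular, the requirement that at most one of $n$ controls is active can be expressed faithfully by $n-1$ switching constraints.

## 7 Faithful surrogates of either-or-constraints

### 7.1 A switching model without artificial minimizers

Fix a continuously differentiable function $\psi\colon\mathbb R\to\mathbb R$ that is positive on $(-\infty,0)$ and zero on $[0,\infty)$. One example is $\psi(t)=\min\{t,0\}^2$, and $\psi$ may also be chosen of class $C^\infty$. With two auxiliary variables $r,u\in\mathbb R$, we consider

$$(\varphi_1,\varphi_2):=\bigl(a+r-u\,\psi(b),\ \ b+r+u\,\psi(a)\bigr)\in\mathcal S,\qquad -r\le0. \tag{11}$$

The terms involving $u$ vanish to first order on the boundary of $\mathcal O$. In its interior, they supply the freedom that is missing in [10, Example 7.1].

**Lemma 7.1** *System (11) is a faithful $\{\mathcal S\}$-surrogate of $\mathcal O$. Moreover, each of its solutions has the following properties.*

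1. *If $\min\{a,b\}<0$, then those of the functions $\varphi_1,\varphi_2,r$ that vanish have linearly independent gradients with respect to $(r,u)$.*
2. *If $\min\{a,b\}=0$, then $r=0$, and $\varphi_1,\varphi_2$ have the same values and gradients as $a+r$ and $b+r$, respectively.*

*Proof* If $a,b>0$, then $\varphi_1$ and $\varphi_2$ are positive for all $r\ge0$. If $(a,b)\in\mathcal O$, then $r:=-\min\{a,b\}$ and $u:=0$ solve (11). So the system is a surrogate of $\mathcal O$. The second property holds because $\psi$ and $\psi'$ vanish on $\mathbb R_+$.

For the first property, note that the three gradients are

$$(1,-\psi(b)),\qquad(1,\psi(a)),\qquad(1,0).$$

The first two are independent because $\psi(a)+\psi(b)>0$. If $\varphi_1=r=0$, then $a=u\psi(b)$. Here $b\ge0$ would give $\min\{a,b\}=0$, so $b<0$, and the first and third gradients are independent. Similarly, $\varphi_2=r=0$ gives $b=-u\psi(a)$ and $a<0$, and the last two gradients are independent. All three functions cannot vanish, since $u\psi(b)=a<0$ and $-u\psi(a)=b<0$ require opposite signs of $u$.

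Let $(\bar a,\bar b,\bar r,\bar u)$ be a solution with $\min\{\bar a,\bar b\}<0$. Then (L) follows from the first property and the implicit function theorem. Condition (R) holds because no $\eta$ satisfies its premise.

Now let $\min\{\bar a,\bar b\}=0$. A multiplier $\eta=(\mu,\nu,\lambda)$ as in (R) satisfies $(\mu,\nu)\in\mathcal N_{\mathcal S}(\bar a,\bar b)$ and $\mu+\nu=\lambda\ge0$. Thus $(\mu,\nu)$ is a positive multiple of $(1,0)$ with $\bar a=0$, or of $(0,1)$ with $\bar b=0$. In both cases it lies in $\mathcal N_{\mathcal O}(\bar a,\bar b)$, so (R) holds.

To prove (L) at this point, let $(a,b)\in\mathcal O$ tend to $(\bar a,\bar b)$ and keep $u:=\bar u$. If $a\le b$, then $r:=-a+\bar u\psi(b)$ gives $\varphi_1=0$, and $r$ tends to $0$. For $b\ge0$, we have $r=-a\ge0$. For $a\le b<0$, we eventually have $|\bar u\psi(b)|\le|b|\le|a|$, because $\psi'(0)=0$. Again $r\ge0$. If $b<a$, we use $r:=-b-\bar u\psi(a)$ in the same way. □

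Applied to (MP) with $D=\mathcal O$, the surrogate gives the MPSC

$$
\begin{aligned}
f(x)&\to\min_{x,r,u}\\
g(x)\le0,\quad h(x)=0,\quad r&\ge0\\
\bigl(G_k(x)+r_k-u_k\psi(H_k(x))\bigr)\bigl(H_k(x)+r_k+u_k\psi(G_k(x))\bigr)&=0\qquad k=1,\dots,l.
\end{aligned}\tag{12}
$$

We recall the notions for MPEOCs from [10, Section 7.2]. At a feasible point $x$, let

$$I_1:=\{k\mid G_k(x)=0\le H_k(x)\},\qquad I_2:=\{k\mid H_k(x)=0\le G_k(x)\}.$$

The point is M-stationary if

$$0=\nabla f(x)+\sum_{g_i(x)=0}\lambda_i\nabla g_i(x)+\sum_j\rho_j\nabla h_j(x)+\sum_{k\in I_1}\mu_k\nabla G_k(x)+\sum_{k\in I_2}\nu_k\nabla H_k(x) \tag{13}$$

holds with $\lambda,\mu,\nu\ge0$ and $\mu_k\nu_k=0$ on $I_1\cap I_2$. It is S-stationary if one can choose $\mu_k=\nu_k=0$ on $I_1\cap I_2$. MPEOC-LICQ means that the constraint gradients in (13) are linearly independent.

**Theorem 7.1** *A point $x$ is feasible for the MPEOC if and only if it extends to a feasible point of (12). For every feasible point $(x,r,u)$ of (12), the following statements hold.*

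1. *It is a local (global) minimizer of (12) if and only if $x$ is a local (global) minimizer of the MPEOC.*
2. *It is M-stationary (S-stationary) for (12) if and only if $x$ is M-stationary (S-stationary) for the MPEOC.*
3. *It satisfies MPSC-LICQ if and only if $x$ satisfies MPEOC-LICQ.*

*Proof* The claims on feasibility and minimizers follow from Lemmas 4.1 and 7.1.

For the others, consider a linear combination of the active gradients of (12) whose $(r,u)$-components vanish. Let $\mu_k,\nu_k$ be the coefficients of the two factors of the $k$th switching constraint, and let $\omega_k$ be that of $-r_k\le0$.

For $k\notin I_1\cup I_2$, the first property in Lemma 7.1 gives $\mu_k=\nu_k=\omega_k=0$. For $k\in I_1\cup I_2$, the second property shows that the first factor vanishes exactly if $k\in I_1$, and the second exactly if $k\in I_2$. It also shows that $r_k=0$, that the only condition on the coefficients is $\omega_k=\mu_k+\nu_k$, and that the contribution to the $x$-component is $\mu_k\nabla G_k(x)+\nu_k\nabla H_k(x)$.

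These combinations therefore correspond bijectively to the combinations of constraint gradients in (13), which proves the third statement. The second one follows because, under $\mu_k\nu_k=0$, the condition $\omega_k\ge0$ is equivalent to $\mu_k,\nu_k\ge0$. □

The model in [10] is an affine surrogate. The nonlinearity in (11) cannot be avoided.

**Theorem 7.2** *The cone $\mathcal O$ has no faithful $\{\mathcal S\}$-surrogate with affine $\Phi$.*

*Proof* Suppose there is one. Each choice $\beta$ of one factor from every switching constraint defines a branch $Z_\beta=U_\beta\cap Z_0$. Here $U_\beta$ is the affine subspace on which the equations hold and the chosen factors vanish, and $Z_0$ is the polyhedron given by the inequalities. The branches cover $Z$, and their projections $W_\beta$ are convex polyhedra that cover $\mathcal O$. We will use twice that a convex subset of $\mathcal O$ containing a point $(0,b)$ with $b>0$ lies in $\{a\le0\}$.

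Some $W_\beta$ contains $(0,1/s)$ for infinitely many $s\in\mathbb N$. It therefore contains the origin, and its normal cone there contains $(1,0)$. Multipliers of a branch are multipliers of the full system, so Farkas' lemma and (R) show that this convex normal cone lies in $\mathcal N_{\mathcal O}(0)=\mathcal C$. Hence it equals $\mathbb R_+\times\{0\}$, and $W_\beta$ coincides with $\{a\le0\}$ near the origin. In particular, $b$ takes both signs on the polyhedron

$$\Gamma:=\{(a,b,z)\in Z_\beta\mid a=0\}.$$

By (L), each point of $\Gamma$ with $b<0$ is a limit of points of $Z$ with $a>0$. It thus lies in a branch $Z_\gamma$ that contains a point with $a>0$. The convex set $\Gamma\cap\{b<0\}$ is covered by the finitely many corresponding subspaces $U_\gamma$, so it lies in one of them. Its affine hull is that of $\Gamma$, which gives $\Gamma\subset U_\gamma\cap Z_0=Z_\gamma$. Then $W_\gamma$ contains both a point $(0,b)$ with $b>0$ and a point with $a>0$, a contradiction. □

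### 7.2 The remaining surrogates and the classification

For $D=\mathcal C$, the next surrogate is the familiar complementarity description of $\min\{a,b\}\le0$, cf. [5].

**Theorem 7.3** *For $D\in\{\mathcal C,\mathcal V\}$, the system*

$$(a+r,\ b+r)\in D,\qquad -r\le0$$

*is a faithful $\{D\}$-surrogate of $\mathcal O$. There is no faithful $\emptyset$-surrogate of $\mathcal O$.*

*Proof* Since $\mathcal C\subset D\subset\mathcal O$, the system is a surrogate. Let $(a,b)\in\mathcal O$. For $D=\mathcal C$, the only feasible value of $r$ is $-\min\{a,b\}$. For $D=\mathcal V$, the feasible values form the interval $[\max\{0,-b\},-\min\{a,b\}]$. These expressions are continuous, so (L) holds.

A multiplier $(\mu,\nu,\lambda)$ as in (R) satisfies $\mu+\nu=\lambda\ge0$ and $(\mu,\nu)\neq0$. By (2) and (3), $(\mu,\nu)$ is a positive multiple of $(1,0)$ or $(0,1)$. Hence $\lambda>0$, $r=0$, and $(\mu,\nu)\in\mathcal N_D(a,b)$. This requires $a=0\le b$ in the first case and $b=0\le a$ in the second. So (R) holds.

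Now suppose that $\mathcal O$ has a faithful $\emptyset$-surrogate, and fix $(0,\bar z)\in Z$. By (L), there are points $y_s\in Z$ above $(0,1/s)$ that converge to $(0,\bar z)$. They locally maximize $a$ on $Z$, so there are $\eta_s\in\mathcal N_K(\Phi(y_s))$ with $\nabla\Phi(y_s)^\top\eta_s=((1,0),0)$.

By NNAMCQ at $(0,\bar z)$, these multipliers are bounded. An accumulation point is a multiplier for $((1,0),0)$ at $(0,\bar z)$. By symmetry, there is also one for $((0,1),0)$. Since $K$ is convex, their sum is again a multiplier. Then (R) gives $(1,1)\in\mathcal N_{\mathcal O}(0)$, contrary to (3). □

**Theorem 7.4** *Let $D\in\{\mathcal S,\mathcal C,\mathcal V,\mathcal O\}$ and $\mathfrak F\subset\{\mathcal S,\mathcal C,\mathcal V,\mathcal O\}$. Then $D$ has a faithful $\mathfrak F$-surrogate if and only if $D\in\mathfrak F$, or $D=\mathcal O$ and $\mathfrak F\ne\emptyset$.*

*Proof* If $D\in\mathfrak F$, then $w\in D$ is itself a faithful surrogate. The other cases are covered by Theorems 5.2, 5.3, and 5.4, Lemma 7.1, and Theorem 7.3. □

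## 8 Final remarks

With respect to local minimizers and NNAMCQ, switching, complementarity, and vanishing constraints are independent of one another, while either-or-constraints can be absorbed by each of them. No continuously differentiable reformulation can therefore transfer both the local minimizers and the NNAMCQ-based theory of MPSCs to MPCCs or MPVCs.

The nonexistence results depend on the full requirement of faithfulness. System (1) shows that a switching constraint does have an exact affine complementarity model satisfying NNAMCQ, provided artificial M-stationary points are accepted.

Two questions remain open. First, Theorem 6.2 does not decide whether $D_r$ with $2\le r\le n-1$ has a faithful surrogate when switching constraints are admitted. The smallest case is the constraint $w_1w_2w_3=0$. Second, we have not tested model (12) numerically. The relaxation methods of [6] can be applied to it, although the variables $u_k$ are not locally unique on the boundary of $\mathcal O$.
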